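\documentclass[numbook]{svjour3}
\usepackage{amsmath,amssymb}
\smartqed

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\DD}{D}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\LG}{LG}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short convergence proof for Newton's method on Gra{\ss}mann manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A short proof of local quadratic convergence is given for the Newton
algorithms of Helmke, H\"uper and Trumpf, which pull back the cost function by
one family of local parametrizations and push forward the step by another. In
the coordinates that the first family supplies at the critical point, each step
multiplies the error by an explicit matrix, and this matrix vanishes at the
critical point. The argument applies to every smooth manifold, and the two
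families need to agree to first order at the critical point only.
\keywords{Newton's method \and Gra{\ss}mann manifold \and
local parametrizations \and quadratic convergence}
\subclass{MSC 49M15 \and MSC 65K10 \and MSC 58C15}
\end{abstract}

\section{Introduction}

Many tasks in numerical linear algebra and signal processing, such as the
computation of invariant subspaces, amount to finding a critical point of a
function on a Gra{\ss}mann manifold. Newton's method can be used for this
purpose once one has decided how to form a Hessian and how to turn the
resulting step into a point of the manifold. These decisions have a large
effect on the cost of an iteration, so a convergence theorem should leave as
much freedom in them as possible. This paper gives a simple proof of such a
theorem.

D.~Gabay \cite{gabay} and S.~Smith \cite{smith} used the Riemannian Hessian and
moved along geodesics; see Edelman et al.\ \cite{eas} for the Gra{\ss}mannian.
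M.~Shub \cite{shub} and Adler et al.\ \cite{adler} replaced the geodesics by
retractions, and J.~Manton \cite{manton02} used a local parametrization both to
form the Hessian and to take the step. U.~Helmke, K.~H\"uper and J.~Trumpf
\cite{hht} allow two different families of parametrizations, $\mu_P$ for the
Hessian and $\nu_P$ for the step. Their main result \cite[Theorem~4.1]{hht} is
local quadratic convergence to a nondegenerate critical point $P^*$ whenever
$\DD\mu_{P^*}(0)=\DD\nu_{P^*}(0)$. They adapted it from H\"uper and Trumpf
\cite{ht}, to whom they attribute the version for arbitrary manifolds.

We know of three ways of proving results of this kind. The first is to
differentiate the algorithm map at $P^*$ and then apply Taylor's theorem. For
the Riemannian Newton method this is done in the textbooks
\cite[Section~6.3.1]{ams} and \cite[Chapter~6]{boumal}. It is also the route
taken in \cite{hht}, where the main work is to differentiate the gradient of
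$f\circ\mu_P$ with respect to $P$ and to express this mixed derivative through
the Hessian of $f\circ\mu_{P^*}$.

The second is to treat the algorithm, in a chart, as a perturbation of the
Euclidean Newton method; see \cite[Theorem~6.3.2]{ams} and, closest to the
present paper, Manton \cite[Theorems~7, 9 and~11]{manton15}. Manton expands the
Hessian of $f\circ\mu_P$ by the second order chain rule, bounds the additional
term, applies a convergence result for Newton's method with a perturbed
Hessian, and then estimates the error caused by $\nu_P$. His families may be
discontinuous in $P$, but both have derivative equal to the identity at every
base point.

The third is the direct proof of M.~Sprecher \cite{sprecher}, written for a
single retraction $\mu=\nu$ on a Riemannian manifold. For each $P$ near $P^*$
he takes the solution $v$ of $\mu_P(v)=P^*$. One lemma shows that $v$ almost
satisfies the Newton equation, and a second one compares distances in the
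tangent space with distances on the manifold.

Here we take $\mu_{P^*}$ itself as the coordinate system and write the
algorithm exactly as $p\mapsto E(p)p$, where $I-E(p)$ is a product of four
matrices. At the critical point these are $I$, $H^{-1}$, $I$ and $H$, with $H$
the Hessian of $f$. Hence $E(0)=0$, which proves the theorem. The mixed
derivative, the second order chain rule, the perturbation result and the
inversion of $\mu_P$ for variable $P$ are all dispensed with, and a single
estimate remains. The tools are classical. Factoring a function at a zero by
integrating its derivative is known as Hadamard's lemma, and it is standard in
the analysis of the Euclidean Newton method. So is the observation that, to
first order, only the value at the solution of the matrix in a Newton-like
iteration matters; see Ortega and Rheinboldt \cite[Chapters~3 and~10]{or}. Our
contribution is to show that, in the right coordinates, these tools give the
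theorem for two families at once.

Section~\ref{sec:param} fixes the terminology. Section~\ref{sec:newton}
recalls the Euclidean method, proves the theorem, and applies it to
parametrizations defined on tangent spaces.

\section{Parametrizations of the Gra{\ss}mann manifold}
\label{sec:param}

As in \cite{hht}, the Gra{\ss}mannian and the Lagrange Gra{\ss}mannian are the
sets of projection matrices
\begin{equation}
\begin{split}
\Gr_{m,n}&:=\{P\in\R^{n\times n}\mid P^{\top}=P=P^2,\ \tr P=m\},\\
\LG_n&:=\{P\in\Gr_{n,2n}\mid PJP=0\},\qquad
J:=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
\end{split}
\end{equation}
They are smooth manifolds, and nothing else about them will be needed. We
therefore let $M$ denote either of them, or any other smooth manifold, and put
$d:=\dim M$.

A \emph{local parametrization around} $P\in M$ is a smooth map
$\mu_P:\R^d\to M$ with $\mu_P(0)=P$ that takes some open ball around $0$
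diffeomorphically onto a neighborhood of $P$. A family $\{\mu_P\}_{P\in M}$ of
such maps is \emph{locally smooth around} $P^*$ if $(P,x)\mapsto\mu_P(x)$ is
smooth on $U\times\R^d$ for an open neighborhood $U$ of $P^*$.

The error $\|P-P^*\|$ is measured by the Euclidean norm in a chart around
$P^*$. Changes of charts are locally Lipschitz in both directions, so close to
$P^*$ another chart alters the error by a bounded factor only. The same is true
if a Riemannian distance is used instead. Local quadratic convergence is thus
independent of this choice. For matrices acting on $\R^d$ we use the operator
norm.

\section{Newton's method}
\label{sec:newton}

\subsection{The Euclidean case}

For a smooth function $g$ on an open subset of $\R^d$, with gradient $\nabla_g$
and Hessian matrix $\Hess_g$, the Newton map is
\begin{equation}\label{eq:euclid}
N_g(x):=x-\Hess_g(x)^{-1}\nabla_g(x),
\end{equation}
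wherever the inverse exists. A critical point is \emph{nondegenerate} if the
Hessian is invertible there. For a function on $M$ this is required in one,
equivalently in every, chart. No convergence result for \eqref{eq:euclid} is
used below.

\subsection{The manifold case}

Let $f:M\to\R$ be smooth with a nondegenerate critical point $P^*$, and let the
families of local parametrizations $\{\mu_P\}$ and $\{\nu_P\}$ be locally
smooth around $P^*$. The algorithm of \cite{hht,ht} is
\begin{equation}\label{eq:iteration}
P_{k+1}=s(P_k),\qquad s(P):=\nu_P\big(N_{f\circ\mu_P}(0)\big).
\end{equation}
For $M=\Gr_{m,n}$ the following statement is \cite[Theorem~4.1]{hht}, and for
$M=\LG_n$ it is the variant in \cite[Section~4.3]{hht}.

\begin{theorem}\label{th:main}
Suppose that
\begin{equation}\label{eq:condition}
\DD\mu_{P^*}(0)=\DD\nu_{P^*}(0).
\end{equation}
Then there are an open neighborhood $V$ of $P^*$ and a constant $c>0$ such
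that, for every $P_0\in V$, the sequence \eqref{eq:iteration} is well defined,
stays in $V$, converges to $P^*$, and satisfies
\begin{equation}\label{eq:quadratic}
\|P_{k+1}-P^*\|\le c\,\|P_k-P^*\|^2\qquad\text{for all }k\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Use $\mu_{P^*}$ to identify a neighborhood of $P^*$ with an open ball around
$0\in\R^d$. We write $p$ for the points of this ball and keep the letters
$f,\mu,\nu,s$. By continuity, $\mu_p(x)$ and $\nu_p(x)$ lie in the ball when
$p$ and $x$ are small. The choice of coordinates and \eqref{eq:condition} give
\begin{equation}\label{eq:normal}
P^*=0,\qquad \mu_0=\id,\qquad \DD\nu_0(0)=I.
\end{equation}
The matrix $H(p):=\Hess_{f\circ\mu_p}(0)$ is smooth in $p$, and
$H(0)=\Hess_f(0)$ because $\mu_0=\id$. So $H(p)$ is invertible for small $p$.
By the chain rule, the Newton step is
\begin{equation}\label{eq:step}
x(p):=N_{f\circ\mu_p}(0)=-H(p)^{-1}\DD\mu_p(0)^{\top}\nabla_f(p).
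\end{equation}
It is smooth in $p$, and $x(0)=0$. Since $\nabla_f(0)=0$ and $\nu_p(0)=p$, the
fundamental theorem of calculus yields, for small $p$,
\begin{align}
\nabla_f(p)&=A(p)\,p,
& A(p)&:=\int_0^1\Hess_f(tp)\,\mathrm{d}t,\label{eq:A}\\
s(p)=\nu_p(x(p))&=p+B(p)\,x(p),
& B(p)&:=\int_0^1\DD\nu_p\big(t\,x(p)\big)\,\mathrm{d}t.\label{eq:B}
\end{align}
Substituting \eqref{eq:step} and \eqref{eq:A} into \eqref{eq:B}, we obtain
\begin{equation}\label{eq:factor}
s(p)=E(p)\,p,\qquad E(p):=I-B(p)\,H(p)^{-1}\DD\mu_p(0)^{\top}A(p).
\end{equation}
By \eqref{eq:normal} we have $B(0)=\DD\mu_0(0)=I$ and $A(0)=H(0)$. Therefore
$E(0)=0$. As $E$ is smooth, there is a $c>0$ with $\|E(p)\|\le c\|p\|$ on an
open ball $V$ around $0$, whose radius we take to be at most $1/(2c)$. Then
\begin{equation}
\|s(p)\|\le c\|p\|^2\le\tfrac12\|p\|\qquad\text{for all }p\in V.
\end{equation}
Hence $s$ maps $V$ into itself, the iterates tend to $0$, and
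\eqref{eq:quadratic} holds.
\qed\end{proof}

The proof is short because the Hessian of $f\circ\mu_p$ has to be known only at
$p=0$, where in our coordinates $f\circ\mu_p$ and $f$ are the same function.
Two further facts can be read off from \eqref{eq:factor}.

\begin{remark}
Condition \eqref{eq:condition} served only to evaluate $B(0)$. Without it,
\eqref{eq:factor} holds with
\begin{equation}
E(0)=I-\DD\mu_{P^*}(0)^{-1}\DD\nu_{P^*}(0),
\end{equation}
in agreement with the derivative of $s$ computed in \cite{hht}. If
$E(0)v\neq0$, then $s(tv)/t\to E(0)v\ne0$ as $t\to0$, so no bound
$\|s(p)\|\le c\|p\|^2$ is possible near $0$. Thus \eqref{eq:condition} is also
necessary for the conclusion of Theorem~\ref{th:main}.
\end{remark}

\begin{remark}
A proof that bounds the second derivative of $s$ uses four derivatives of $f$,
a drawback pointed out in \cite[Section~3]{manton15}. The proof above needs
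only that $E$ be Lipschitz near $0$. This is so if, in the chosen coordinates,
$f$ and $(p,x)\mapsto\mu_p(x)$ have Lipschitz second derivatives and
$(p,x)\mapsto\nu_p(x)$ has Lipschitz first derivatives, for then $x(p)$ and
all four factors in \eqref{eq:factor} are Lipschitz near $0$. If these
derivatives are merely continuous, then so is $E$. In that case
$\|s(p)\|=o(\|p\|)$, and the convergence is locally superlinear.
\end{remark}

\subsection{Algorithms}

In practice the parametrizations are defined on the tangent spaces. They are
the restrictions $\mu_P,\nu_P:T_PM\to M$ of smooth maps $TM\to M$ with
\begin{equation}\label{eq:retraction}
\mu_P(0)=\nu_P(0)=P,\qquad \DD\mu_P(0)=\DD\nu_P(0)=\id .
\end{equation}
The Riemannian normal, $QR$- and Cayley coordinates of \cite[Section~2.1]{hht}
are examples on $\Gr_{m,n}$. The iteration \eqref{eq:iteration} still makes
sense, since $N_g(0)$ is the solution $x$ of $\DD^2g(0)(x,\cdot)=-\DD g(0)$,
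and this equation involves neither a basis nor an inner product.

\begin{corollary}
For any two such families, the iteration \eqref{eq:iteration} converges locally
quadratically to each nondegenerate critical point $P^*$ of $f$.
\end{corollary}

\begin{proof}
A chart around $P^*$ provides linear isomorphisms $L_P:\R^d\to T_PM$ that
depend smoothly on $P$. By \eqref{eq:retraction} and the inverse function
theorem, $\mu_P\circ L_P$ and $\nu_P\circ L_P$ form locally smooth families of
local parametrizations, and they satisfy \eqref{eq:condition}. They define the
same iteration as $\mu_P$ and $\nu_P$, because $N_{g\circ L}(0)=L^{-1}N_g(0)$
for every linear isomorphism $L$. Now apply Theorem~\ref{th:main}.
\qed\end{proof}

\section{Conclusions}

Newton's method with two families of local parametrizations has the exact error
recursion $p_{k+1}=E(p_k)p_k$. In the coordinates given by $\mu_{P^*}$, the
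matrix $E(0)$ can be evaluated by inspection, and it vanishes precisely under
the condition of Helmke, H\"uper and Trumpf. Their convergence theorem for the
Gra{\ss}mannian and the Lagrange Gra{\ss}mannian, as well as its version for
arbitrary manifolds, then follows from one Lipschitz estimate.

\end{document}
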